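\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{The Speed and the Price of Whole Robustness\\ in Bayesian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression with super heavy-tailed errors is wholly robust: as outliers recede, the posterior converges to the one based on the other observations. We determine how fast this can happen and what it costs. When the scale is unknown, no positive error density and no prior density makes the total variation impact of an outlier of size $\omega$ decay as $o(1/\log\omega)$. Under mild moment conditions we refine this bound into an integral test. The test is sharp, constant included, for the usual priors and data in general position, and the log-Pareto-tailed normal model misses the optimal constant by an explicit factor. We then allow the error density to be tuned to a guarantee: an impact of at most $\delta$ from any observation beyond distance $r$. We take the prior $1/\sigma$, bounded symmetric unimodal errors, and a fixed sample in general position with $\nu\ge3$ residual degrees of freedom. For $1/r\ll\delta\ll1$, the least Kullback--Leibler divergence from the normal that buys this guarantee is asymptotic to an explicit constant times $r^{-\nu}\delta^{-2}$. We also find the frontier when $\delta$ is of order $1/r$, and the threshold for $\delta r$ below which the divergence cannot vanish. An explicit super heavy-tailed density attains the frontier.
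\end{abstract}

\section{Introduction}

In the linear regression $Y=\bx^T\bb+\epsilon$ with unknown error scale $\sigma$, the tails of the error density decide what becomes of an outlier. Under normal errors it carries the posterior away. Under Student errors it leaves a permanent trace, in the form of a power of $\sigma$ \citep{AO11,GH23}. \citet{GDB20}, building on \citet{D15} and \citet{DG19}, proved that log-regularly varying distributions (LRVD) remove this trace. These have tails like $|z|^{-1}(\log|z|)^{-\lambda-1}$, and under them the posterior converges to the posterior given the nonoutliers alone. The property is called whole robustness. To obtain it at little cost on normal data, those authors recommend the log-Pareto-tailed normal (LPTN) distribution. They assess it by simulation, weighing premium against protection in the manner of \citet{A60}.

Later work has widened the scope of the limit theorem. \citet{HIS22} obtain it for a mixture of a normal and a log-regularly varying component, and allow more outliers when the prior of $\sigma$ has enough inverse moments. \citet{HIS24} treat mixtures whose outlier component does not depend on the parameters, and \citet{G25} gives a short proof for priors with light tails. These results, like the classical ones reviewed by \citet{OP12}, identify the limit. We are not aware of a result that gives the rate of convergence of the posterior, or that bounds the protection which another error density could deliver. Both questions matter because an actual outlier is at a finite distance. Our objective is to answer them, and we proceed in three steps.

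The first step is a lower bound for all error distributions. Let $D(\omega)$ be the total variation distance between the posteriors with and without an outlier of size $\omega$. We prove that $D(\omega)$ is never $o(1/\log\omega)$. Under mild moment conditions, there are arbitrarily large $\omega$ with
\begin{equation}\label{eq-intro}
D(\omega)>\frac{\E|\log\sigma-\E\log\sigma|}{2\log\omega},
\end{equation}
where the expectations are taken given the nonoutliers. The error density need not be symmetric, monotonic or regularly varying. With a modified constant, the bound also holds for the joint posterior when the error density is itself unknown.

The second step shows that the bound is sharp, under the assumptions of \citet{GDB20} on the prior and the error density. We characterise the regular rates that can be attained, and we compute the exact rate of the LPTN. With the usual tuning, its impact is about $4.08$ times the right-hand side of \eqref{eq-intro}, so an outlier must be squared for its impact to be halved. Under the two usual noninformative priors, the marginal posterior of $\bb$ is subject to the same logarithmic limit.

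The third step changes the question. No single density can be fast for all large outliers, but a user may only need the impact to stay below a tolerance $\delta$ beyond a distance $r$. We find the asymptotically smallest premium for this guarantee, among bounded symmetric unimodal densities and under the prior $1/\sigma$. Here there is much room for improvement. A given LPTN needs $r$ to be exponential in $1/\delta$. A tuned density needs only $r$ of order $1/\delta$, at a vanishing premium, and this order is optimal.

Two older ideas guide the proofs. The shift of a posterior under a remote observation is governed by the logarithmic derivative of the predictive density; see \citet{PS92} for location models. Also, a score that redescends too quickly cannot come from a proper density; see \citet{GD24} for a recent discussion. Our lower bounds turn these ideas into inequalities that require no derivative. For upper bounds on integrals we use the change of variables of \citet{GDB20}.

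The model is described in Section~\ref{sec-model}. The lower bound is stated in Section~\ref{sec-limit} and the exact rates in Section~\ref{sec-rates}. Section~\ref{sec-premium} is devoted to premium versus protection, and Section~\ref{sec-conclusion} concludes. All proofs are in Section~\ref{sec-proofs}.

\section{The Speed of Conflict Resolution}

\subsection{Linear Regression Model}\label{sec-model}

Let $Y_i=\bx_i^T\bb+\epsilon_i$, $i=1,\dots,n$, with known $\bx_i\in\mathbb{R}^p$. Given $(\bb,\sigma)$, the errors are independent with density $\sigma^{-1}f(\cdot/\sigma)$, where $f$ is a probability density function (PDF). The first $k$ observations are fixed nonoutliers. The other $\ell=n-k\ge1$ are outliers, of the form $y_i=a_i+b_i\omega$ with $b_i\ne0$ and $\omega\to\infty$.

We write $\Pi$ for the posterior given the nonoutliers, $\E$ for expectation under $\Pi$, and $\Pi_\omega$ for the posterior given all the data. The \emph{impact} of the outliers is
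\[
D(\omega):=\sup_{E}|\Pi_\omega(E)-\Pi(E)|,
\]
and $D_{\bb}(\omega)$ is the same distance between the marginals of $\bb$. By a \emph{single outlier} we mean the case $\ell=1$, $y_n=\omega$. We then write $\bx$ for $\bx_n$, $\mu:=\bx^T\bb$, and $y$ for $\omega$, and we also allow $y<0$. With $S:=\log\sigma$, two constants will appear:
\begin{equation}\label{eq-c}
c:=\tfrac12\,\E|S-\E S|,\qquad c_{\bb}:=\tfrac12\,\E\big|\E[S\mid\bb]-\E S\big|.
\end{equation}

The following conditions are in force only where they are invoked.
\begin{description}
\item[(i)] The PDF $f$ is strictly positive, continuous and symmetric, and $zf(z)$ is monotonic for large $z$.
\item[(ii)] The prior density satisfies $\pi(\bb,\sigma)\le C\max(1,1/\sigma)$.
\item[(iii)] Any $p$ of the $\bx_i$ are linearly independent. For all large $\omega$, no $\bb$ fits $p+1$ observations exactly.
\item[(iv)] $k\ge\max(\ell+p,\,p+3)$.
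\end{description}
Conditions (i) and (ii) are those of \citet{GDB20}, and (iii) is the general position that they derive from continuity of the data. Their requirement $k\ge\ell+2p-1$, with $p\ge2$, implies (iv) except when $(p,\ell,k)=(2,1,4)$.

\begin{proposition}\label{prop-moments}
Under (i)--(iv), $\Pi$ is proper, $\Pi(\max(\|\bb\|,\sigma)>R)=O(1/R)$ and $\E S^2<\infty$. If moreover $\pi\propto1$ or $\pi\propto1/\sigma$, then $c_{\bb}>0$.
\end{proposition}
\begin{proof}See Section~\ref{proof-moments}.\end{proof}

\subsection{A Limit for All Error Distributions}\label{sec-limit}

None of Conditions (i)--(iv) is assumed in this subsection. We also allow the error PDF to depend measurably on an unknown parameter $\zeta$, such as a mixture weight, a tail index or an entire density. In that case $\Pi$, $\Pi_y$ and $D$ refer to $\bt:=(\bb,\sigma,\zeta)$, and $c$ is defined as in \eqref{eq-c} with $\E S$ replaced by a conditional median of $S$ given $\zeta$. The posterior $\Pi_y$ is proper for almost every $y$, and statements about $D(y)$ refer to those $y$.

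\begin{definition}
A \emph{rate} is a positive nonincreasing function $\chi$ on $[1,\infty)$ with $\chi(t)=O(1/t)$. It \emph{passes the integral test} if
\[
\int_1^\infty\exp\Big(-\int_1^t\chi(s)\,ds\Big)\,dt<\infty.
\]
\end{definition}

\begin{theorem}\label{thm-limit}
Consider a single outlier and any strictly positive error PDF, known or depending on $\zeta$. Let $\Pi$ be any probability distribution under which $\sigma$ has no atoms (given $\zeta$, if present).
\begin{description}
\item[(a)] We have $\limsup_{y\to\infty}D(y)\log y>0$.
\item[(b)] Suppose that $\E S^2<\infty$ and $\E|\mu|^\gamma<\infty$ for some $\gamma>0$. If $\chi$ is a rate such that $D(y)\le c\,\chi(\log y)$ for all large $y$, then $\chi$ passes the integral test.
\end{description}
\end{theorem}
\begin{proof}See Section~\ref{proof-limit}.\end{proof}

The rate $1/t$ fails the test, which gives \eqref{eq-intro}. A rate equal to $1/t+a/(t\log t)$ for large $t$ passes if and only if $a>1$, so Result (b) constrains lower-order terms as well.

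The mechanism is simple for a smooth density. An outlier says little about $\sigma$ when $zf(z)$ is nearly flat as a function of $\log z$. But $zf(z)$ must be integrable in $\log z$, so it cannot be too flat for too long. The theorem shows that oscillating tails and mixing over shapes do not circumvent this.

\begin{remark}
The theorem concerns proper error densities that are scaled by $\sigma$. It does not cover improper likelihoods, nor the models of \citet{HIS24}, in which the outlier component is fixed in the units of the response.
\end{remark}

\subsection{Exact Rates}\label{sec-rates}

Under Condition (i), define
\[
g(t):=e^tf(e^t),\qquad V(t):=-\log g(t).
\]
The function $g$ is integrable and eventually nonincreasing, so $tg(t)\to0$. Hence
\begin{equation}\label{eq-V}
V(t)-\log t\to\infty.
\end{equation}
Let $h_\omega:=d\Pi_\omega/d\Pi-1$ be the relative change in the posterior density, so that $D(\omega)=\frac12\E|h_\omega|$.

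\begin{theorem}\label{thm-rates}
Assume (i)--(iv), and let $\omega\to\infty$.
\begin{description}
\item[(a)] We have $D(\omega)\to0$ if and only if $zf(z)$ is slowly varying, that is, $V(t+s)-V(t)\to0$ for every $s$.
\item[(b)] In that case, for any sufficiently large fixed $\omega_0$,
\[
\frac1{V(\log\omega)}\int_{\omega_0}^{\omega}h_w\,\frac{dw}{w}\ \longrightarrow\ \ell\,(S-\E S)\quad\text{in }L^1(\Pi).
\]
Consequently
\[
\liminf\frac{1}{\log\log\omega}\int_{\omega_0}^{\omega}D(w)\,\frac{dw}{w}\ge\ell c,
\]
and the same holds with $D_{\bb}$ and $c_{\bb}$.
\item[(c)] If $V$ is eventually twice differentiable, with $V'(t)=O(1/t)$ and $V''(t)=O(1/t^2)$, then
\[
D(\omega)=\ell c\,V'(\log\omega)+O\big((\log\omega)^{-2}\big),
\]
and the same holds with $D_{\bb}$ and $c_{\bb}$.
\end{description}
\end{theorem}
\begin{proof}See Section~\ref{proof-rates}.\end{proof}

The role of Result (a) is to show that Result (b) covers every wholly robust model satisfying (i)--(iv). On average over the logarithm of the distance, all of these models distort the posterior in the direction $S-\E S$. They do so at least as much as the rate $\ell c/\log\omega$ would. By Proposition~\ref{prop-moments}, integrating out $\sigma$ does not remove the distortion under the noninformative priors.

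Result (c) applies to the LPTN. This density equals the standard normal PDF $\varphi$ on a central interval of mass $\rho$, and is proportional to $|z|^{-1}(\log|z|)^{-\lambda-1}$ outside it, where $\lambda>0$ is determined by $\rho$. Thus $V'(t)=(\lambda+1)/t$ for large $t$, and
\begin{equation}\label{eq-LPTN}
D(\omega)\sim\frac{(\lambda+1)\,\ell c}{\log\omega}.
\end{equation}
For $\rho=0.95$, $\lambda+1\approx4.08$. The LPTN therefore has the optimal order, and the next result shows that the factor $\lambda+1$ can be removed.

\begin{corollary}\label{cor-test}
Consider a single outlier and assume (ii)--(iv). Let $\chi$ be a differentiable rate with $\liminf t\chi(t)>0$ and $\chi'(t)=O(1/t^2)$. There exists a PDF satisfying (i) for which $D(y)\le c\,\chi(\log y)$ for all large $y$ if and only if $\chi$ passes the integral test. Here $c$ is computed under that PDF.
\end{corollary}
\begin{proof}See Section~\ref{proof-rates}.\end{proof}

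\section{Premium Versus Protection}\label{sec-premium}

So far the error density was fixed while the outliers receded. We now let it depend on the protection that is sought.

\subsection{The Optimisation Problem}

Consider a single outlier and the prior $\pi\propto1/\sigma$. Assume (iii) and $\nu:=k-p\ge3$. Let $\mathcal F$ be the class of symmetric PDFs that are nonincreasing on $[0,\infty)$ and bounded by $1$. It contains the normal, Student and LPTN densities. The \emph{premium} of $f$ is
\[
\KL(f):=\int\varphi\log(\varphi/f),
\]
the expected loss of log-likelihood per observation on normal data. \citet[Section 3.2]{GDB20} use this divergence to study efficiency.

Let $\hat\bb$ and $\hat\sigma^2$ be the least squares estimate and the unbiased variance estimate computed from the nonoutliers. The least premium for an impact of at most $\delta$ beyond distance $r$ is
\[
\mathcal P(r,\delta):=\inf\big\{\KL(f):\ f\in\mathcal F,\ D(y)\le\delta\text{ whenever }|y-\bx^T\hat\bb|\ge r\hat\sigma\big\}.
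\]

The answer involves only quantities from the normal model. Let $\mathbf X$ be the design matrix of the nonoutliers and $v^2:=\bx^T(\mathbf X^T\mathbf X)^{-1}\bx$. Let $Z\sim\mathcal N(0,1)$, and let $G$ be an independent chi-squared variable with $\nu$ degrees of freedom. With expectations taken over $Z$ and $G$, set
\begin{gather*}
c_\nu:=\tfrac14\,\E|\log G-\E\log G|,\qquad\varsigma:=v\,\E\sqrt{\nu/G},\qquad\kappa:=\varsigma/\sqrt{2\pi},\\
\alpha:=\Prob\big(\sqrt{1+v^2}\,|Z|\sqrt{\nu/G}\ge r\big).
\end{gather*}
Thus $\alpha$ is the $p$-value of the classical studentised outlier test at distance $r$; it is of order $r^{-\nu}$. When $\delta r>\kappa$, let $u>0$ be the solution of
\begin{equation}\label{eq-u}
\E(u+\varsigma Z/r)_+=\delta.
\end{equation}
It satisfies $\delta-\kappa/r\le u\le\delta$.

\subsection{The Frontier and a Density That Attains It}

Define $f^*:=(1-\int q)\,\varphi+q$, where
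\begin{equation}\label{eq-q}
q(z):=\frac{h}{|z|+a}\Big(1+\frac{\delta^2}{c_\nu}\log_+\frac{\delta|z|}{r}\Big)^{-1/\delta},\qquad h:=\frac{\nu\alpha}{2u},\qquad a:=\frac{uvr}{\varsigma}.
\end{equation}
As in \citet{HIS22}, this is a mixture of a normal and a log-regularly varying component. Its distinctive feature is the tuning: $zq(z)$ has a long plateau at height $h$, and begins to decline only well beyond $r$.

\begin{theorem}\label{thm-frontier}
In the setting of this section, let $r\to\infty$ and $\delta\to0$ along any sequence, with the nonoutliers and $\bx$ fixed.
\begin{description}
\item[(a)] If $\liminf\delta r>\kappa$, then
\[
\mathcal P(r,\delta)\sim\frac{\nu c_\nu\,\alpha}{\delta u}\longrightarrow0.
\]
In particular, $\mathcal P(r,\delta)\sim\nu c_\nu\alpha/\delta^2$ if $\delta r\to\infty$.
\item[(b)] Under the same condition, $f^*$ is eventually a LRVD in $\mathcal F$ that satisfies (i). Its premium is at most $(1+o(1))\mathcal P(r,\delta)$, and its impact is at most $(1+o(1))\delta$, uniformly over $|y-\bx^T\hat\bb|\ge r\hat\sigma$.
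\item[(c)] If $\limsup\delta r<\kappa$, then $\liminf\mathcal P(r,\delta)>0$.
\end{description}
\end{theorem}
\begin{proof}See Section~\ref{proof-frontier}.\end{proof}

The two factors $1/u$ and $1/\delta$ in Result (a) have different origins. An observation at distance $r$ can be explained either by the tail of $f$ or by an inflated $\sigma$. For the second explanation to receive posterior weight at most $u$, the height $rf(r)$ must be at least about $\nu\alpha/(2u)$. For the first to leave $\sigma$ nearly undisturbed, $zf(z)$ must then persist over a logarithmic length of about $c_\nu/\delta$. The premium is the mass of the two resulting tails.

Results (b) and (c) show how far the LPTN can be improved upon. By \eqref{eq-LPTN}, a given LPTN meets the tolerance $\delta$ only when $\log r\ge(1-o(1))(\lambda+1)c/\delta$. With a vanishing premium, the tolerance can be met at $r=\kappa'/\delta$ for every $\kappa'>\kappa$, and for no $\kappa'<\kappa$. This last obstruction comes from $\bb$. A tail that is uninformative about $\sigma$ is close to $1/|z|$, and such a tail is informative about the location at order $1/r$.

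\begin{remark}
There is no conflict with Theorem~\ref{thm-limit}. For fixed $r$ and $\delta$, the impact under $f^*$ is eventually of order $1/\log y$, but by then it is already below the tolerance.
\end{remark}

\section{Conclusion}\label{sec-conclusion}

The convergence established by \citet{GDB20} is logarithmically slow, and this is a property of proper error models with unknown scale. Changing the density or the prior, or learning the shape of the errors, cannot improve its order. What can be improved, exponentially, is the distance at which a prescribed tolerance is met. Theorem~\ref{thm-frontier} gives the exact asymptotic price of doing so.

Our results keep the sample size fixed, and our premium is a loss of log-likelihood. We have not determined the frontier for several outliers, for a sample size that grows with $r$, or for a premium measured by mean squared error.

\section{Proofs}\label{sec-proofs}

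Throughout, $C$ is a positive constant whose value may change, and $\E[X;E]$ means $\E[X\ind_E]$. For a single outlier and a function $q$, we write $q_{\bt}(y):=\sigma^{-1}q((y-\mu)/\sigma)$. We extend $\E$ and $\Prob$ to the predictive model $Y=\mu+\sigma W$, in which $\bt\sim\Pi$ and $W$ is drawn from the error PDF. Then $\Pi_y$ is the law of $\bt$ given $Y=y$. If $\psi(\bt)$ takes values in an interval of length $1$ and $H\ge0$, it follows that
\begin{equation}\label{eq-basic}
\big|\E[(\psi-\E\psi)H(Y)]\big|\le\E[D(Y)H(Y)].
\end{equation}

\subsection{Proof of Proposition~\ref{prop-moments}}\label{proof-moments}

Consider the first $n'$ observations, with $n'\in\{k,n\}$, and allow each to have its own error PDF $f_i$. For a given $\bb$, call \emph{outer} the $n'-p$ errors $\epsilon_i=y_i-\bx_i^T\bb$ that are largest in absolute value. Suppose that, on a set $E$, the product of the terms $\sigma^{-1}f_i(\epsilon_i/\sigma)$ over the outer errors is at most $M(\sigma)$. Split $E$ according to which errors are outer, and change variables from $\bb$ to the other $p$ errors. This gives, for each $\sigma$,
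\begin{equation}\label{eq-device}
\int\ind_E\prod_{i\le n'}\sigma^{-1}f_i(\epsilon_i/\sigma)\,d\bb\le CM(\sigma),
\end{equation}
where $C$ depends only on the design.

Under (iii) there is $d>0$ such that, for large $\omega$ and $R$:
\begin{description}
\item[(G1)] every outer error is at least $d$ in absolute value;
\item[(G2)] if $\|\bb\|>R$, at most $p-1$ nonoutliers have $|\epsilon_i|<dR$.
\end{description}
For (G1), any $p+1$ indices carry a nontrivial relation $\sum w_i\bx_i=0$. Then $\sum w_i\epsilon_i=\sum w_iy_i$ is a nonzero affine function of $\omega$, so it is eventually bounded away from $0$. Statement (G2) follows from the linear independence of any $p$ of the $\bx_i$.

\begin{lemma}\label{lem-tail}
Under (i)--(iv), for $n'\in\{k,n\}$ and all large $\omega$ and $R$,
\[
\int_{\max(\|\bb\|,\sigma)>R}\pi(\bb,\sigma)\prod_{i\le n'}\sigma^{-1}f(\epsilon_i/\sigma)\,d\bb\,d\sigma\le CR^{-(n'-k+1)}.
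\]
\end{lemma}
\begin{proof}
Put $j=n'-k+1$. By (i), $\sigma^{-1}f(\epsilon/\sigma)\le C/(\sigma+|\epsilon|)$ and $f$ is eventually nonincreasing. By (iv) there are at least $j+2$ outer errors. If $\|\bb\|>R$, at least $j$ of them have $|\epsilon_i|\ge dR$, by (G2) and because $k-p+1\ge j$. We may therefore use \eqref{eq-device} with
\[
M(\sigma)=\begin{cases}
C\sigma^{-j-2}&\text{on }\{\sigma>R\},\\
CR^{-j}\sigma^{-2}&\text{on }\{\|\bb\|>R,\ \sigma\ge1\},\\
CR^{-j+1}\sigma^{-1}f(dR/\sigma)&\text{on }\{\|\bb\|>R,\ \sigma<1\},
\end{cases}
\]
where the last line uses (G1). Integrate against $\max(1,1/\sigma)$, noting that $\int_0^\infty\sigma^{-2}f(dR/\sigma)\,d\sigma=1/(2dR)$.
\end{proof}

For the nonoutliers and small $\sigma$, (G1) allows $M(\sigma)=[\sigma^{-1}f(d/\sigma)]^{k-p}$. The unnormalised posterior density of $-S$ at a large value $s$ is thus at most $Cg(s+\log d)^{k-p}$. This is integrable against $1+s^2$, because $g$ is integrable, $sg(s)\to0$ and $k-p\ge3$. Together with Lemma~\ref{lem-tail}, this proves the first assertion.

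Now let $\pi\propto\sigma^{-b}$ with $b\in\{0,1\}$. Consider the cone on which $|\bx_i^T\bb|\ge d'\|\bb\|$ for all $i\le k$; it has nonempty interior for small $d'>0$. For large $\bb$ in the cone, the numbers $z_i=|\epsilon_i|/\|\bb\|$ lie in a compact subset of $(0,\infty)$. The conditional density of $S-\log\|\bb\|$ is proportional to $e^{(1-b)s}\prod_{i\le k}g(\log z_i-s)$. The integral of this function over $[0,1]$ is bounded below, and its integral against $|s|$ over $(-\infty,0)$ is bounded above. Hence $\E[S\mid\bb]\ge\log\|\bb\|-C$ there. Since $\Pi$ has a positive density, $\E[S\mid\bb]$ is not almost surely constant, and $c_{\bb}>0$. \qed

\subsection{Proof of Theorem~\ref{thm-limit}}\label{proof-limit}

\begin{proof}[Proof of Result (b)]
If the error PDF is known, regard $\zeta$ as a constant and put $\bar S=\E S$. Otherwise let $\bar S$ be the conditional median of $S$. Define
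\[
U:=S-\bar S,\qquad\psi:=\ind\{U>0\}-\Pi(U>0).
\]
In both cases $\E[\psi\mid\zeta]=0$, $\psi U\ge0$, $\E[\psi U]=c>0$ and $\E U^2<\infty$. Let $T:=\log Y$ and $T^0:=\log(\sigma W)$, where the logarithm of a nonpositive number is $-\infty$. Put $\bar D(t):=c\chi(t)+t^{-2}$. This function is nonincreasing and $O(1/t)$, and it bounds $D(e^t)$ for large $t$.

\emph{Step 1: the tail of $T$ is at least polynomial.}
For constants $B,b>0$ and $s$, let
\[
\mathcal K_-=\{|\mu|\le B,\ S\le s\},\qquad\mathcal K_+=\{|\mu|\le B,\ S\ge s+2b\},\qquad w_\pm=\ind_{\mathcal K_\pm}\Pi(\mathcal K_\mp\mid\zeta).
\]
The variables $w_+$ and $w_-$ have the same conditional mean given $\zeta$. Because $\sigma$ has no atoms given $\zeta$, the constants can be chosen so that their common mean $\bar w$ is positive.

Let $y$ be large. On $\mathcal K_-$, the event $Y>y$ implies $W>(y-B)e^{-s}$. On $\mathcal K_+$, the latter event implies $Y>e^by$. Since $W$ is independent of $(\bb,\sigma)$ given $\zeta$, we obtain $\E[w_-;T>t]\le\E[w_+;T>t+b]$ for large $t$. By \eqref{eq-basic},
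\[
(\bar w-\bar D(t))\,\Prob(T>t)\le(\bar w+\bar D(t))\,\Prob(T>t+b).
\]
These probabilities are positive and $\bar D(t)=O(1/t)$. Iterating gives $\Prob(T>t)\ge t^{-N}$ for some $N$ and all large $t$.

\emph{Step 2: a recursion.}
For large integers $j$, put
\[
t_j:=j^2,\qquad I_j:=(t_j,t_{j+1}],\qquad J_j:=\E[\bar D(T);T>t_j].
\]
Let $H$ be the continuous function that is zero up to $t_j-\sqrt j-1$, has slope $1$ from there to $t_{j+1}+\sqrt j+1$, and is constant afterwards. It vanishes below $t_{j-1}$, so \eqref{eq-basic} gives
\begin{equation}\label{eq-up}
\E[\psi H(T)]\le(2j+2\sqrt j+3)\,J_{j-1}.
\end{equation}

The event $E_j=\{|\mu|\le e^{t_j/2}\}$ fails with probability $O(e^{-\gamma t_j/2})$. On $E_j$, if either $T$ or $T^0$ exceeds $t_{j-1}$, then $|T-T^0|\le e^{-t_j/3}$. Hence $\E[\psi H(T)]=\E[\psi H(T^0)]+O(3^{-j})$.

The variable $T^0-U=\bar S+\log W$ is a function of $(\zeta,W)$, so $\E[\psi H(T^0-U)]=0$. Therefore
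\[
\E[\psi H(T^0)]=\E\big[\psi\,\{H(T^0)-H(T^0-U)\}\big].
\]
The integrand on the right is nonnegative, because $H$ is nondecreasing and $\psi U\ge0$. It equals $\psi U$ on the event $E_j\cap\{T\in I_j,\ |U|\le\sqrt j\}$. The variable $\psi U\ind\{|U|\le\sqrt j\}$ takes values in $[0,\sqrt j]$ and has mean at least $c-\E U^2/\sqrt j$. Applying \eqref{eq-basic} to it yields
\begin{equation}\label{eq-low}
\E[\psi H(T)]\ge\big(c-\E U^2/\sqrt j-\sqrt j\,\bar D(t_j)\big)\Prob(T\in I_j)-O(3^{-j}).
\end{equation}

We have $J_j-J_{j+1}\le\bar D(t_j)\Prob(T\in I_j)$ and $(2j-1)\bar D(t_j)\le\int_{t_{j-1}}^{t_j}\bar D$. Combining these with \eqref{eq-up} and \eqref{eq-low} gives
\begin{equation}\label{eq-rec}
J_j-J_{j+1}\le\eta_jJ_{j-1}+O(3^{-j}),\qquad\eta_j:=\int_{t_{j-1}}^{t_j}\chi(s)\,ds+Cj^{-3/2}=O(1/j).
\end{equation}

\emph{Step 3: solving the recursion.}
The sequence $2^jJ_j$ is unbounded. Otherwise $\Prob(T\in I_j)\le t_{j+1}^2J_j=O(j^42^{-j})$, contrary to Step 1. So there are arbitrarily large $j$ with
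\[
J_j\ge\max(2^{-j},J_{j-1}/2).
\]
For such a $j$, \eqref{eq-rec} gives $J_{j+1}/J_j\ge1-2\eta_j-O((2/3)^j)\ge1/2$, and the property passes to $j+1$. It therefore holds for all large $j$, and $J_{j-1}/J_j=1+O(1/j)$. A second use of \eqref{eq-rec} gives $\log(J_{j+1}/J_j)\ge-\eta_j-O(j^{-2})$. Summing, we find for $t\in I_j$ that
\[
\E[\bar D(T);T>t]\ge J_{j+1}\ge C^{-1}\exp\Big(-\int_1^t\chi(s)\,ds\Big).
\]
The integral of the left-hand side over $t\ge1$ is at most $\E[T\bar D(T);T>1]<\infty$. Thus $\chi$ passes the test.
\end{proof}

\begin{proof}[Proof of Result (a)]
Take $\mathcal K=\{|\mu|\le B,\ |S|\le B\}$ with $\Pi(\mathcal K)>0$. For probability measures with $P(\mathcal K)\ge Q(\mathcal K)>0$ and any $E\subset\mathcal K$, we have $P(E\mid\mathcal K)-Q(E\mid\mathcal K)\le(P(E)-Q(E))/P(\mathcal K)$. Hence the impact of $y$ on $\Pi(\cdot\mid\mathcal K)$ is at most $D(y)/\Pi(\mathcal K)$. Now apply Result (b) to $\Pi(\cdot\mid\mathcal K)$ with $\chi(t)=1/t$.
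\end{proof}

\subsection{Proofs of Theorem~\ref{thm-rates} and Corollary~\ref{cor-test}}\label{proof-rates}

Put $t=\log\omega$, $t_i=t+\log|b_i|$ for $i>k$, and $\gamma=1/(2\ell+2)$. Define
\[
L_t:=\prod_{i>k}\frac{\sigma^{-1}f(\epsilon_i/\sigma)}{f(b_i\omega)},\qquad\Theta_t:=\{\max(\|\bb\|,\sigma)\le\omega^{1-\gamma}\},
\]
so that $h_\omega=L_t/\E L_t-1$. On $\Theta_t$ we have $\log|\epsilon_i|=t_i+\Delta_i$ with $|\Delta_i|\le Ce^{-\gamma t}$. Therefore, uniformly on $\Theta_t$,
\begin{equation}\label{eq-L}
L_t=\big(1+O(e^{-\gamma t})\big)e^{\Lambda_t},\qquad\Lambda_t:=\sum_{i>k}\{V(t_i)-V(t_i-S+\Delta_i)\}.
\end{equation}
For large $t$, all the arguments of $V$ here exceed $\gamma t/2$.

If $zf(z)$ is slowly varying, then $\prod_{i>k}f(b_i\omega)=\omega^{-\ell+o(1)}$. Since $(1-\gamma)(\ell+1)=\ell+1/2$, Lemma~\ref{lem-tail} with $R=\omega^{1-\gamma}$ then gives
\begin{equation}\label{eq-bad}
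\E[1+L_t;\Theta_t^c]=O(e^{-t/3}).
\end{equation}

\begin{proof}[Proof of Result (a)]
Suppose that $D\to0$. Choose $s$, $b>0$ and compact sets $\mathcal K_-\subset\{S\le s\}$ and $\mathcal K_+\subset\{S\ge s+3b\}$ of positive probability. The ratio $\E[L_t\mid\mathcal K_+]/\E[L_t\mid\mathcal K_-]$ tends to $1$. By \eqref{eq-L} and monotonicity, it is at least
\[
(1-o(1))\exp\sum_{i>k}\{V(t_i-s-b)-V(t_i-s-2b)\}.
\]
The terms of the sum are nonnegative, so $V(t+b)-V(t)\to0$. Monotonicity extends this to all increments.

Conversely, assume slow variation. Fix a large $t_0$ such that, beyond $\gamma t_0/2$, $V$ is at least $1$, is nondecreasing, and increases by at most $1/(4\ell)$ over unit intervals. For $t\ge t_0$, on $\Theta_t$, we have $|\Lambda_t|\le(|S|+2)/4$ and $\Lambda_t\le(S_++2)/4$. Hence
\begin{equation}\label{eq-dom}
|L_t-1|\le C(1+\sigma^{1/4})(|\Lambda_t|+e^{-\gamma t}).
\end{equation}
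By Proposition~\ref{prop-moments}, the variable $\Gamma:=(1+\sigma^{1/4})(1+S^2)$ is integrable. Since $\Lambda_t\to0$ pointwise, dominated convergence and \eqref{eq-bad} give $\E|L_t-1|\to0$. Thus $D\to0$.
\end{proof}

\begin{proof}[Proof of Result (b)]
On $\Theta_t$,
\[
|\Lambda_t|\le\sum_{i>k}\{V(t_i+S_-+1)-V(t_i-S_+-1)\}.
\]
The sets $\Theta_t$ increase with $t$, and the integral in $t$ of this bound telescopes. For $\tau\ge t_0$,
\[
\int_{t_0}^\tau|\Lambda_t|\ind_{\Theta_t}\,dt\le\ell(|S|+2)\,V(\tau+|S|+C)\le C(1+S^2)V(\tau).
\]
By \eqref{eq-dom},
\begin{equation}\label{eq-area}
\int_{t_0}^\tau|L_t-1|\ind_{\Theta_t}\,dt\le C\,\Gamma\,V(\tau).
\end{equation}

For fixed $s$, we have $\int^\tau\{V(t_i)-V(t_i-s)\}\,dt=sV(\tau)+O(1)$. Fix $(\bb,\sigma)$. Since $\Delta_i\to0$, we may sandwich $S-\Delta_i$ between constants arbitrarily close to $S$. Monotonicity then gives $\int^\tau\Lambda_t\,dt=(\ell S+o(1))V(\tau)$. Also $L_t-1=\Lambda_t+o(|\Lambda_t|)+O(e^{-\gamma t})$. Dominated convergence, based on \eqref{eq-area}, together with \eqref{eq-bad} shows that
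\[
\frac1{V(\tau)}\int_{t_0}^\tau(L_t-1)\,dt\to\ell S\quad\text{in }L^1(\Pi).
\]

Finally, $\E|h_\omega-(L_t-\E L_t)|=o(\E|L_t-1|)$. The integral of this over $[t_0,\tau]$ is $o(V(\tau))$, by \eqref{eq-bad} and \eqref{eq-area}. This proves the convergence. The two lower bounds follow from the triangle inequality and \eqref{eq-V}, because $D=\frac12\E|h_\omega|$ and $D_{\bb}=\frac12\E|\E[h_\omega\mid\bb]|$.
\end{proof}

\begin{proof}[Proof of Result (c)]
The assumptions imply slow variation. On $\Theta_t$, Taylor's formula gives
\[
|\Lambda_t|\le C(1+|S|)/t,\qquad|\Lambda_t-\ell V'(t)S|\le C(1+S^2)/t^2.
\]
Moreover $\Lambda_t\le C(1+S_+)/t\le C$ there, so $|e^{\Lambda_t}-1-\Lambda_t|\le C\Lambda_t^2$. Using \eqref{eq-L}, \eqref{eq-bad} and $\E S^2<\infty$, we obtain $\E|L_t-1-\ell V'(t)S|=O(t^{-2})$. Dividing by $\E L_t$ gives
\[
\E|h_\omega-\ell V'(t)(S-\E S)|=O(t^{-2}),
\]
and both expansions follow.
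\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-test}]
Necessity follows from Proposition~\ref{prop-moments} and Theorem~\ref{thm-limit}(b). For sufficiency, choose $t_1$ such that $\chi(t)>t^{-3/2}$ for $t\ge t_1$. Let $f$ be symmetric, continuous and constant on $[-e^{t_1},e^{t_1}]$, with $V'(t)=\chi(t)-t^{-3/2}$ for $t>t_1$. The integral test allows $f$ to be normalised. By Result (c), $D(e^t)=c\chi(t)-ct^{-3/2}+O(t^{-2})\le c\chi(t)$ for large $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-frontier}}\label{proof-frontier}

By equivariance we take $\hat\bb=0$ and $\hat\sigma=1$. Let $\Pi_0$ and $\E_0$ refer to the posterior given the nonoutliers when $f=\varphi$. Under $\Pi_0$, $\sigma^2$ has the law of $\nu/G$, $\bb/\sigma$ is independent of $\sigma$, and $\mu=v\sigma Z$. Hence $\frac12\E_0|S-\E_0S|=c_\nu$ and $v\E_0\sigma=\varsigma$. The predictive density is a scaled Student density. It is asymptotic to $K|y|^{-\nu-1}$ for some $K>0$, and $\nu\alpha\sim2Kr^{-\nu}$.

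We work along a sequence of densities $f$ and suppress its index. Constants do not depend on that index. We write $\bar F(z)=\int_z^\infty f$.

\begin{lemma}\label{lem-near}
Let $f\in\mathcal F$ converge to $\varphi$ in $L^1$.
\begin{description}
\item[(a)] $\Pi\to\Pi_0$ in total variation, and $d\Pi/d\Pi_0\ge1-o(1)$ uniformly on compact sets.
\item[(b)] $\Pi(\max(\|\bb\|,\sigma)>R)\le CR^{-\nu}$, and the density of $-S$ at $s$ is at most $C[e^sf(de^s)]^\nu$.
\item[(c)] For every symmetric unimodal PDF $f_1$ and large $|y|$, $\E[(f_1)_{\bt}(y);|\mu|>|y|/2]\le C|y|^{-\nu-1}$.
\item[(d)] If $|y|\to\infty$ along the sequence, then
\[
\E[\varphi_{\bt}(y)]\sim K|y|^{-\nu-1},\qquad\E\big[f_{\bt}(y);\sigma>\sqrt{|y|}\big]\ge(1-o(1))K|y|^{-\nu-1}.
\]
\end{description}
\end{lemma}
\begin{proof}
By monotonicity, $f(z)\to\varphi(z)$ for $z\ne0$, and $f\ge\varphi-o(1)$ uniformly on compact sets. Every symmetric unimodal PDF is bounded by $1/(2|z|)$.

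Apply \eqref{eq-device} to the nonoutliers. We may take $M=\sigma^{-\nu}$ or $M=[\sigma^{-1}f(d/\sigma)]^\nu$ everywhere, and $M=CR^{1-\nu}\sigma^{-1}f(dR/\sigma)$ on $\{\|\bb\|>R\}$. This gives the bounds in (b) for the unnormalised posterior. It also bounds the unnormalised mass of $\{\sigma<\eta\}$ by $C\bar F(d/\eta)$, which is uniformly small for small $\eta$. By bounded convergence on compact sets, the unnormalised posteriors converge in $L^1$. Results (a) and (b) follow.

Now include the outlier, with PDF $f_1$. If $\|\bb\|>R$, then by (G2) all $\nu+1$ outer errors are at least $dR$ in absolute value, and one of them belongs to a nonoutlier. We may thus take $M=CR^{-\nu}\sigma^{-1}f(dR/\sigma)$. For any $\sigma_0\le\infty$,
\begin{equation}\label{eq-far}
\E[(f_1)_{\bt}(y);\|\bb\|>R,\ \sigma<\sigma_0]\le CR^{-\nu-1}\bar F(dR/\sigma_0).
\end{equation}
Taking $R=|y|/(2\|\bx\|)$ proves (c).

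For (d), let $B_\eta=\{\|\bb\|\le|y|/\eta,\ \eta|y|\le\sigma\le|y|/\eta\}$. Rescale $(\bb,\sigma)$ by $|y|$ and use bounded convergence. Both $|y|^{\nu+1}\E[\varphi_{\bt}(y);B_\eta]$ and $|y|^{\nu+1}\E[f_{\bt}(y);B_\eta]$ tend to a number $K_\eta$ that does not depend on the sequence. The complement of $B_\eta$ contributes to $|y|^{\nu+1}\E[\varphi_{\bt}(y)]$ at most
\[
C\eta^{\nu+1}+C\bar F\Big(\frac{d}{2\|\bx\|\eta}\Big)+C\int_0^\eta\sigma^{-\nu-2}\varphi\Big(\frac1{2\sigma}\Big)d\sigma.
\]
The first term covers $\max(\|\bb\|,\sigma)>|y|/\eta$, by \eqref{eq-device} and \eqref{eq-far}. The second covers $\sigma<\eta|y|$ with $|\mu|>|y|/2$, by \eqref{eq-far}. The third covers $\sigma<\eta|y|$ with $|\mu|\le|y|/2$, where $\varphi_{\bt}(y)\le\sigma^{-1}\varphi(y/(2\sigma))$. The sum tends to $0$ with $\eta$, uniformly along the sequence. The case $f=\varphi$ shows that $K_\eta\to K$, and (d) follows.
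\end{proof}

\begin{proof}[The upper bound]
Assume $\liminf\delta r>\kappa$, and take $f=f^*$. Then $u$ is of order $\delta$, $a$ is of order $\delta r$, and $h\sim Kr^{-\nu}/u=O(r^{-2})$. Write $q(z)=h\,e^{-V_*(\log|z|)}/(|z|+a)$. The function $V_*$ vanishes up to $\log(r/\delta)$, and is nondecreasing with slope at most $\delta/c_\nu$.

\emph{The premium.}
Integrating separately below and above $r/\delta$ gives
\[
\int q=2h\Big(O\big(\log(1/\delta)\big)+(1+o(1))\frac{c_\nu}{\delta}\Big)\sim\frac{\nu c_\nu\alpha}{\delta u}=O(r^{2-\nu}).
\]
So $f^*\to\varphi$ in $L^1$, and $\KL(f^*)\le-\log(1-\int q)\sim\nu c_\nu\alpha/(\delta u)$. Since $q$ decreases in $|z|$ and $q(0)\to0$, eventually $f^*\in\mathcal F$. For fixed $r$ and $\delta$, $zf^*(z)$ is eventually decreasing and asymptotic to a multiple of $(\log z)^{-1/\delta}$. Thus $f^*$ is a LRVD satisfying (i).

\emph{Moments.}
Let $Q:=1+\|\bb\|+\sigma+|S|$. We claim that $\E Q^2$ is bounded. By Lemma~\ref{lem-near}(b) and $\nu\ge3$, only $S_-$ needs attention. We have $zf^*(z)\le z\varphi(z)+he^{-V_*(\log z)}$, so
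\[
\E S_-^2\le C+Ch^\nu\{\log(r/\delta)+1/\delta\}^3\le C+Cr^{3-2\nu}.
\]
Together with Lemma~\ref{lem-near}(a), this shows that $(\E-\E_0)X\to0$ uniformly over variables with $|X|\le Q$.

\emph{The impact.}
By symmetry of the argument, consider $y\ge r$ and put $t=\log y$. All estimates below are uniform in $y$. Write
\[
\frac{y\,f^*_{\bt}(y)}{he^{-V_*(t)}}=L^0+L^1,
\]
where $L^0$ comes from the normal component and $L^1$ from $q$. Since $e^{V_*(t)}\le(y/r)^{\delta/c_\nu}$, Lemma~\ref{lem-near}(d) and (c) give
\begin{equation}\label{eq-L0}
\E L^0\le(1+o(1))\,ur/y,\qquad\E[L^1;|\mu|>y/2]\le Cu\int q=o(\delta).
\end{equation}

Let $X:=(a\sigma-\mu)/y$ and $\xi:=V_*(t)-V_*(t-S)$. Both are bounded in absolute value by $C\delta Q$. On $\{|\mu|\le y/2\}$ we have $X\ge-1/2$ and
\[
L^1=\frac{e^{\xi'}}{1+X},\qquad\xi':=V_*(t)-V_*\big(\log(y-\mu)-S\big).
\]
There $|\xi'-\xi|\le C\delta^2Q$, $|\xi'|\le C\delta(1+|S|)$ and $\xi'\le C\delta(1+S_+)$. Hence $|e^{\xi'}-1|\le C\delta Q$ and $|e^{\xi'}-1-\xi|\le C\delta^2Q^2$, so that $|L^1-1-\xi+X|\le C\delta^2Q^2$. The event $\{|\mu|>y/2\}$ has probability $O(r^{-\nu})$. With \eqref{eq-L0} and the Cauchy--Schwarz inequality, we obtain
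\[
\E|L^1-1-\xi+X|=o(\delta).
\]

By the choice of $a$, $\E X=ur/y+o(\delta)$, and so $\E L^0\le\E X+o(\delta)$. Using $L^0\ge0$,
\[
D(y)\le\frac{\E(\E L^0+\E L^1-L^1)_+}{\E L^0+\E L^1}\le\E X_++\E(\E\xi-\xi)_++o(\delta).
\]
By \eqref{eq-u}, $\E_0(a\sigma-\mu)_+=\E(ur+\varsigma Z)_+=\delta r$. Hence $\E X_+=\delta r/y+o(\delta)$.

If $y\le r/\sqrt\delta$, then $\xi=0$ unless $|S|>\frac12\log(1/\delta)$. Thus $\E|\xi|=o(\delta)$ and $D(y)\le(1+o(1))\delta$.

If $y>r/\sqrt\delta$, then $\E X_+=o(\delta)$. Let $E=\{\xi>\E\xi\}$. Both $\ind_E$ and $(\delta/c_\nu)S-\xi$ are nondecreasing functions of $S$, so their covariance is nonnegative. Therefore
\[
\E(\E\xi-\xi)_+=\Cov(\ind_E,\xi)\le\frac{\delta}{c_\nu}\Cov(\ind_E,S)\le\frac{\delta}{c_\nu}\,\E(S-\E S)_+=(1+o(1))\delta.
\]
So $\sup_{|y|\ge r}D(y)\le(1+o(1))\delta$.

To meet the tolerance exactly, apply the construction with $(1-\eta)\delta$ in place of $\delta$, for small fixed $\eta>0$. The left-hand side of \eqref{eq-u} has slope at least $1/2$ in $u\ge0$, so this changes $u$ by at most $2\eta\delta$. Letting $\eta\to0$ gives $\mathcal P(r,\delta)\le(1+o(1))\nu c_\nu\alpha/(\delta u)$.
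\end{proof}

\begin{proof}[The lower bound]
Let $f\in\mathcal F$ satisfy $\KL(f)\to0$ and $D(y)\le\delta$ for $|y|\ge r$. For now, nothing is assumed about $\delta r$. By Pinsker's inequality, Lemma~\ref{lem-near} applies. Put
\[
m(y):=\E f_{\bt}(y),\qquad h':=rf(r),\qquad u':=Kr^{-\nu}/h'.
\]
By Lemma~\ref{lem-near}(a), to each bounded compactly supported $\psi$ we can associate a function $\tilde\psi$, lying between $0$ and $\psi$, such that $\tilde\psi\,d\Pi=(1-o(1))\psi\,d\Pi_0$. The factor $1-o(1)$ does not depend on $\bt$.

\emph{Step 1: there is a plateau at $r$.}
Let $y\in[r,2r]$ and $\mathcal K=\{|\mu|\le1,\ \sigma_1\le\sigma\le\sigma_2\}$, with $0<\sigma_1<\sigma_2$ fixed. Since $D(y)\to0$, we have $\E[f_{\bt}(y)\mid\mathcal K]\sim m(y)$. By unimodality,
\[
\sigma_2^{-1}f\big((y+1)/\sigma_1\big)\le(1+o(1))\,m(y)\le\sigma_1^{-1}f\big((y-1)/\sigma_2\big).
\]
For fixed $b>0$, take short intervals $[\sigma_1,\sigma_2]$ just below and just above $1/b$. This shows that $bf(by)\sim m(y)$. By monotonicity the convergence is locally uniform in $b$. Consequently
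\begin{equation}\label{eq-plateau}
zf(z)\sim h',\qquad y\,m(y)\sim h',
\end{equation}
uniformly for $z/r$ in compact subsets of $(0,\infty)$ and for $y\in[r,2r]$.

\emph{Step 2: the plateau is long.}
Let $\mathcal K$ now be a large compact set, $E=\{S>\E_0S\}$ and $\psi=\ind_{\mathcal K}\{\ind_E-\Pi_0(E\mid\mathcal K)\}$. By \eqref{eq-plateau}, uniformly on $\mathcal K$,
\[
\Prob(Y>r\mid\bt)=\bar F\big((r-\mu)/\sigma\big)=\bar F(r)+h'(S+o(1)).
\]
Apply \eqref{eq-basic} to $\tilde\psi$, which has mean zero, and then to $\ind_{\mathcal K}$. We obtain
\[
h'\big(\E_0[\psi S]+o(1)\big)\le\delta\,\Prob(Y>r)\le(1+o(1))\,\delta\,\{\bar F(r)+Ch'\}.
\]
As $\mathcal K$ increases to the whole space, $\E_0[\psi S]\to c_\nu$. Hence
\begin{equation}\label{eq-long}
\bar F(r)\ge(1-o(1))\,c_\nu h'/\delta.
\end{equation}

\emph{Step 3: the plateau is high.}
Fix $z_0\ge0$ and $\eta\in(0,1)$, and put $p_0=\Prob(Z\le z_0)$. Under $\Pi_0$, the variable $\ind\{\mu\le v\sigma z_0\}-p_0$ is a function of $\bb/\sigma$. It has mean zero and covariance $-\varsigma\varphi(z_0)$ with $\mu$. Restrict it to a large ball in $\bb/\sigma$ and a large compact range of $\sigma$, and shrink its positive or negative part to restore the zero mean. This produces a compactly supported $\psi$, with values in $[-p_0,1-p_0]$, such that
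\[
\E_0[\psi\mid\sigma]=0,\qquad\E_0[\psi\mu]\le-(1-\eta)\varsigma\varphi(z_0).
\]
The function $p_0\ind\{\sigma\le\sqrt r\}+\tilde\psi$ eventually takes values in $[0,1]$. For $y\ge r$, it follows that
\begin{equation}\label{eq-test}
\delta\ge p_0\big\{\Pi_y(\sigma>\sqrt r)-\Pi(\sigma>\sqrt r)\big\}-\int\tilde\psi\,d\Pi_y.
\end{equation}
By Lemma~\ref{lem-near}(b), $\Pi(\sigma>\sqrt r)=o(1/r)$. By Lemma~\ref{lem-near}(d) and \eqref{eq-plateau}, $\Pi_y(\sigma>\sqrt r)\ge(1-o(1))(1+\eta)^{-\nu}u'$ uniformly for $y\in[r,(1+\eta)r]$.

Let $w\ge0$ be a nonzero smooth function supported in $[1,1+\eta]$. We average \eqref{eq-test} against $w(y/r)m(y)\,dy$, whose total mass is asymptotic to $h'\int w(x)x^{-1}dx$. Because $\E_0[\psi\mid\sigma]=0$,
\begin{align*}
\int w(y/r)m(y)\int\tilde\psi\,d\Pi_y\,dy
&=(1-o(1))\,\E_0\Big[\psi\int\Big\{w\Big(\frac{y+\mu}{r}\Big)-w\Big(\frac yr\Big)\Big\}\frac1\sigma f\Big(\frac y\sigma\Big)dy\Big]\\
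&=\frac{h'}{r}\Big\{\E_0[\psi\mu]\int\frac{w'(x)}{x}\,dx+o(1)\Big\},
\end{align*}
where the second line uses \eqref{eq-plateau}. Now $\int w'(x)x^{-1}dx=\int w(x)x^{-2}dx\ge(1+\eta)^{-1}\int w(x)x^{-1}dx$. Since $\eta$ is arbitrary, for each fixed $z_0$,
\[
\delta\ge(1-o(1))\big\{u'\,\Prob(Z\le z_0)+\varsigma\varphi(z_0)/r\big\}.
\]
The expression in braces equals $\E(u'+\varsigma Z/r)_+$ at $z_0=u'r/\varsigma$. Along any subsequence on which $u'r/\varsigma$ converges in $[0,\infty]$, take $z_0$ equal to the limit, or arbitrarily large if the limit is infinite. We conclude that
\begin{equation}\label{eq-high}
\delta\ge(1-o(1))\,\E(u'+\varsigma Z/r)_+.
\end{equation}

\emph{Step 4: conclusion.}
Inequality \eqref{eq-high} forces $\liminf\delta r\ge\kappa$. Applied to a subsequence along which $\mathcal P(r,\delta)\to0$, this proves Result (c).

Suppose now that $\liminf\delta r>\kappa$. By the upper bound, near-minimisers in the definition of $\mathcal P(r,\delta)$ have $\KL(f)\to0$, so the preceding steps apply to them. Comparing \eqref{eq-high} with \eqref{eq-u} gives $u'\le u+o(\delta)=(1+o(1))u$. By \eqref{eq-long},
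\[
2\bar F(r)\ge(1-o(1))\frac{2c_\nu Kr^{-\nu}}{\delta u}=(1-o(1))\frac{\nu c_\nu\alpha}{\delta u}.
\]
The normal tail $\Prob(|Z|>r)$ is negligible in comparison. Therefore
\[
\KL(f)\ge\int(\sqrt f-\sqrt\varphi)^2\ge\Big(\sqrt{2\bar F(r)}-\sqrt{\Prob(|Z|>r)}\Big)^2\ge(1-o(1))\frac{\nu c_\nu\alpha}{\delta u}.
\]
Together with the upper bound, this proves Results (a) and (b).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andrade and O'Hagan(2011)]{AO11}
Andrade, J.~A.~A. and O'Hagan, A. (2011). Bayesian robustness modelling of location and scale parameters. \emph{Scand. J. Stat.} 38, 691--711.

\bibitem[Anscombe(1960)]{A60}
Anscombe, F.~J. (1960). Rejection of outliers. \emph{Technometrics} 2, 123--147.

\bibitem[Desgagn\'e(2015)]{D15}
Desgagn\'e, A. (2015). Robustness to outliers in location--scale parameter model using log-regularly varying distributions. \emph{Ann. Statist.} 43, 1568--1595.

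\bibitem[Desgagn\'e and Gagnon(2019)]{DG19}
Desgagn\'e, A. and Gagnon, P. (2019). Bayesian robustness to outliers in linear regression and ratio estimation. \emph{Braz. J. Probab. Stat.} 33, 205--221.

\bibitem[Gagnon(2025)]{G25}
Gagnon, P. (2025). Simple proof of robustness for Bayesian heavy-tailed linear regression models. arXiv:2501.06349.

\bibitem[Gagnon and Desgagn\'e(2024)]{GD24}
Gagnon, P. and Desgagn\'e, A. (2024). Reconciling Bayesian and frequentist approaches to robustness against outliers. arXiv:2408.10478.

\bibitem[Gagnon et~al.(2020)]{GDB20}
Gagnon, P., Desgagn\'e, A. and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. \emph{Bayesian Anal.} 15, 389--414. arXiv:1612.06198.

\bibitem[Gagnon and Hayashi(2023)]{GH23}
Gagnon, P. and Hayashi, Y. (2023). Theoretical properties of Bayesian Student-$t$ linear regression. \emph{Statist. Probab. Lett.} 193. arXiv:2204.02299.

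\bibitem[Hamura et~al.(2022)]{HIS22}
Hamura, Y., Irie, K. and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. \emph{Comput. Statist. Data Anal.} 173, 107517.

\bibitem[Hamura et~al.(2024)]{HIS24}
Hamura, Y., Irie, K. and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.

\bibitem[O'Hagan and Pericchi(2012)]{OP12}
O'Hagan, A. and Pericchi, L. (2012). Bayesian heavy-tailed models and conflict resolution: a review. \emph{Braz. J. Probab. Stat.} 26, 372--401.

\bibitem[Pericchi and Smith(1992)]{PS92}
Pericchi, L.~R. and Smith, A.~F.~M. (1992). Exact and approximate posterior moments for a normal location parameter. \emph{J. R. Stat. Soc. Ser. B} 54, 793--804.
\end{thebibliography}

\end{document}
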